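# Mining Frequent PIHom Cores in Incremental Polynomial Time for Fixed Tree-Width k ≥ 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PIHom tree pattern is a labeled tree together with vertex pairs that a homomorphism must keep apart. Schulz, Horváth, Welke, and Wrobel list a family of frequent patterns of tree-width at most $k$ in incremental polynomial time. Their output may contain homomorphism equivalent patterns, and they ask whether the cores can be enumerated efficiently instead. We answer this question for frequent patterns up to a given size. For every fixed $k\ge2$, all frequent cores can be listed in incremental polynomial time and polynomial space. For $k=1$, no output polynomial algorithm exists unless P = NP. We also list the output of their algorithm with polynomial delay and polynomial space for every fixed $k$. That output can miss maximally constrained patterns. We show that all frequent maximally constrained patterns can be listed in time quadratic in their number for $k=2$, which is optimal under SETH when the number of edge labels is unbounded. For $k\ge3$ they cannot be listed from labeled graphs in output polynomial time unless P = NP.

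## 1 Introduction

Trees can be matched efficiently by homomorphisms, whereas matching them by subgraph isomorphisms is NP-complete. Schulz, Horváth, Welke, and Wrobel [15] proposed *partially injective homomorphisms* (PIHom) as an intermediate operator. A pattern specifies which of its vertex pairs must have distinct images. Matching is polynomial as long as the tree and these pairs together have tree-width at most a constant $k$.

As with ordinary homomorphisms, patterns of different sizes can be equivalent. One would therefore like to print only the *cores*, the smallest members of the homomorphism equivalence classes. According to [15, Theorem 1], cores admit no finite and complete refinement operator, and their efficient enumeration is left open there. The authors turn instead to *maximally constrained* patterns. Their main result [15, Theorem 2] is an incremental polynomial time algorithm that stores its whole output and may print equivalent patterns.

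Our main result removes both the redundancy and the storage, and covers the whole pattern language. For every fixed $k\ge2$, we list *all frequent cores* of tree-width at most $k$, up to a given size, in incremental polynomial time and polynomial space (Theorem 3). The list contains the core of every pattern printed by the algorithm of [15]. Unless P = NP, the result extends neither to $k=1$ nor to model equivalence, the other notion of redundancy discussed in [15] (Theorem 1).

The closest earlier result is due to Dries and Nijssen [6], who list frequent *rooted directed* core trees, without injectivity constraints, in incremental polynomial time. Like them, we bound the work spent on non-cores by the number of cores already printed. They do so by assembling trees from stored cores. We use a counting argument: except in a trivial case, the number of all frequent patterns with at most $n+1$ vertices is polynomial in the number of labels and the number of frequent cores with at most $n$ vertices. A hardness result for cores is announced in [15, footnote 1], but it concerns languages with additional structural restrictions.

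A subroutine of our algorithm improves the bound of [15] for the original output as well, to polynomial delay and polynomial space (Theorem 2). It applies known techniques: reverse search [1], canonical parents [10], and alternating output [11]. Polynomial delay for general monotonic graph classes was studied by Ramon and Nijssen [13].

Finally, the completeness claim in [15, Theorem 2] needs a qualification, because the published refinement operator does not reach every maximally constrained pattern. We determine the complexity of listing all frequent ones from labeled graphs. It is different for $k=1$, $k=2$, and $k\ge3$, assuming the strong exponential time hypothesis (Theorem 4).

Sections 2 and 3 provide the background. Section 4 treats cores and contains the mining algorithm. Section 5 treats maximally constrained patterns, and Sect. 6 states the remaining questions.

## 2 Notions and Notation

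Graphs are finite and undirected, with no loops or parallel edges. Vertices and edges carry labels, denoted by $\ell$. A *homomorphism* preserves edges and labels. Throughout, $k\ge1$ is fixed, and polynomials and $O$-constants may depend on it.

A *$k$-tree* is built from a $(k+1)$-clique by repeatedly joining a new vertex to an existing $k$-clique. We use the following standard facts (cf. [14]). A graph on $n\ge k+1$ vertices has tree-width at most $k$ iff it is a spanning subgraph of a $k$-tree. A $k$-tree on $n$ vertices has $kn-\binom{k+1}2$ edges. Each of its cliques lies in a $(k+1)$-clique, and its construction can start from any $(k+1)$-clique.

We also use three polynomial time algorithms for fixed $k$:

- deciding whether a graph has tree-width at most $k$ [2];
- deciding whether a relational structure of tree-width at most $k$ has a homomorphism into an arbitrary structure [5];
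- computing a canonical form of a graph of tree-width at most $k$, so that two graphs get the same form iff they are isomorphic [9].

The input of each mining problem is $I=(\mathcal D,t,h)$, where $\mathcal D$ is a finite set of graphs, $t\ge1$ is a frequency threshold, and $h\ge1$ bounds the number of vertices of a pattern. We write $\|I\|$ for the input length and $\sigma$ for the number of labels in $\mathcal D$. Patterns use only these labels.

A listing algorithm runs in *output polynomial time* if its total time is polynomial in the size of the input and output. It runs in *incremental polynomial time* if the wait for the next output, or for termination, is polynomial in the size of the input and the output so far. It has *polynomial delay* if this wait is polynomial in $\|I\|$ and the size of the last printed pattern, and hence in $\|I\|+h$. *Polynomial space* means space polynomial in $\|I\|+h$. In our lower bounds, $h$ is at most the size of $\mathcal D$, so its encoding does not matter.

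From the *strong exponential time hypothesis* (SETH) [7] we need only this consequence: for no $\delta>0$ can the satisfiability of CNF formulas $\phi$ with $n$ variables be decided in time $2^{(1-\delta)n}\,\mathrm{poly}(|\phi|)$.

## 3 Partially Injective Homomorphisms

We recall the setting of [15]. A *pattern* $P=(H,\mathcal C)$ consists of a labeled tree $H$ and a set $\mathcal C$ of non-edges of $H$, the *constraints*. Its *size* $|P|$ is the number of vertices. It *matches* a graph $G$ if some homomorphism from $H$ to $G$ maps the two ends of each constraint to distinct vertices. It is *frequent* if it matches at least $t$ graphs of $\mathcal D$.

Let $H\langle\mathcal C\rangle$ be the graph with edge set $E(H)\cup\mathcal C$. Two vertices are *adjacent in $P$* if they are adjacent in this graph. Since there are no loops, every match separates adjacent vertices. The language $\mathcal L^k$ consists of the patterns for which $H\langle\mathcal C\rangle$ has tree-width at most $k$. Such a pattern is *maximally constrained* if $H\langle\mathcal C\rangle$ is complete or a $k$-tree. These patterns form $\mathcal L^k_{\max}$. Patterns are always counted and listed up to isomorphism.

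A *homomorphism from $P=(H,\mathcal C)$ to $P'=(H',\mathcal C')$* is a homomorphism from $H$ to $H'$ that maps vertices adjacent in $P$ to vertices adjacent in $P'$. This is the same as a homomorphism between the edge-colored graphs used in [15]. If one exists, then $P$ matches every graph that $P'$ matches. Two patterns are *homomorphism equivalent* if there are homomorphisms in both directions. They are *model equivalent* if they match the same graphs, inside or outside $\mathcal D$.

A pattern is a *core* if all its endomorphisms are bijective. Every pattern retracts onto a core, and each homomorphism equivalence class contains exactly one core up to isomorphism [4]. The image of $H$ under a retraction is a subtree. Hence the core of $P\in\mathcal L^k$ lies in $\mathcal L^k$ and is no larger than $P$.

**Proposition 1.** *For $P\in\mathcal L^k$, one can in polynomial time decide whether $P$ is frequent, decide whether it is a core, and compute a string $\mathrm{code}(P)$ that characterizes its isomorphism class.*

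*Proof.* Regard "adjacent in $P$" as an additional binary relation, interpreted in a target graph as inequality [15, Proposition 1]. Matching is then a homomorphism problem from a structure of tree-width at most $k$. Likewise, $P$ is a core iff this structure has no homomorphism into any substructure obtained by deleting one vertex. Both tests are polynomial by [5].

For the code, subdivide each edge of $H\langle\mathcal C\rangle$. Color old vertices by their labels, and new vertices by the edge label or by the symbol "constraint". Use separate colors for old and new vertices, numbered from $2$ to $2\sigma+2$. Attach $i$ leaves to each vertex of color $i$. The resulting uncolored graph determines $P$ and has tree-width at most $k$, so [9] applies. ∎

## 4 Pattern Mining

We first identify the forms of non-redundant mining that are intractable. We then define the remaining problem, prove the counting bound behind its solution, and give the algorithm.

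### 4.1 Model Equivalence and Tree-Width One: A Negative Result

The following construction has a parameter $q\ge1$. We need $q=1$ here and general $q$ in Sect. 5.

Let $\phi$ be a CNF formula with $r$ variables and at least one clause, none of them empty. We use the vertex labels $s_1,\dots,s_q,e,c,0,1$ and no edge labels. For $\beta\in\{0,1\}^r$, let $W_\beta$ be the path with label sequence

$$s_1\cdots s_q\;\;0\,c\,0\,c\;\;\beta_1c\;\beta_2c\cdots\beta_rc\;\;0\,c\,0\,e .$$

It has $h=q+2r+8$ vertices.

For each literal, form a graph with $h$ layers in which consecutive layers are completely joined. Layer $i$ has one vertex for each label that occurs at position $i$ of some $W_\beta$ with $\beta$ satisfying the literal. The *clause graph* of a clause is the disjoint union of the graphs of its literals.

Let $S$ be the path $s_1\cdots s_q\,0\,c\,1$ with an additional leaf $e$ attached to the vertex $0$. The database $\mathcal D_\phi$ consists of $S$ and all clause graphs, and $t=|\mathcal D_\phi|$.

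**Lemma 1.** *A tree $H$ with at most $h$ vertices that contains the labels $s_1$ and $e$ maps into every graph of $\mathcal D_\phi$ iff $H\cong W_\beta$ for an assignment $\beta$ satisfying $\phi$.*

*Proof.* Sufficiency is immediate. Conversely, suppose that $H$ maps into a clause graph. A path in $H$ from $s_1$ to $e$ must pass through all $h$ layers of the graph of one literal. Thus this path is all of $H$, and it is a $W_\beta$ with $\beta$ satisfying the clause. Since $H$ determines $\beta$, the same assignment satisfies every clause. ∎

**Theorem 1.** *Unless P = NP, for no $k\ge1$ can one list, in output polynomial time, one representative of each model equivalence class of the frequent patterns in $\mathcal L^k$ of size at most $h$. The same holds for listing the frequent cores in $\mathcal L^1$ of size at most $h$. Five vertex labels suffice.*

*Proof.* Use $\mathcal D_\phi$ with $q=1$ and write $s=s_1$. A frequent pattern $(H,\mathcal C)$ matches $S$, whose vertex labels are distinct. Every constraint therefore joins vertices with different labels, so the pattern is model equivalent to $(H,\emptyset)$.

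Suppose that $\phi$ is unsatisfiable. We show that there are $O(h)$ classes. By Lemma 1, $H$ misses $s$ or $e$. By symmetry, assume that it maps into the path $s\,0\,c\,1$.

If $H$ has at most three labels, they form a subpath of this path, and $H$ contains a copy of that subpath. For three labels, a shortest path between the two outer labels is such a copy. Hence $H$ is equivalent to the subpath.

If $H$ has all four labels, we fold it onto a zigzag, as for oriented paths of height three (cf. [12]). Let $p_0\cdots p_d$ be a shortest path from an $s$-vertex to a $1$-vertex. Its label sequence is $s(0c)^j1$, where $d=2j+1\ge3$. Let $\delta(v)$ be the distance from $v$ to the nearest $s$-vertex. It is odd for $0$-vertices and even for $c$-vertices. Define

$$f(v)=\begin{cases}p_0&\text{if }\ell(v)=s,\\ p_{\min\{\delta(v),\,d-2\}}&\text{if }\ell(v)=0,\\ p_{\min\{\delta(v),\,d-1\}}&\text{if }\ell(v)=c,\\ p_d&\text{if }\ell(v)=1.\end{cases}$$

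The values of $\delta$ differ by exactly one along each edge, and each neighbor of a $1$-vertex has $\delta\ge d-1$. Thus $f$ is a homomorphism, and $H$ is equivalent to $s(0c)^j1$. This gives $O(h)$ classes.

If $\phi$ has a satisfying assignment $\beta$, some output $(H,\mathcal C)$ is model equivalent to $(W_\beta,\emptyset)$. This output matches $H$, so $W_\beta$ maps into $H$. Hence $H$ contains both $s$ and $e$.

We now apply the usual timeout argument [8]. Run the supposed algorithm for the time it is allowed on $O(h)$ outputs. Then $\phi$ is unsatisfiable iff the algorithm halts within this time without printing a pattern that contains both $s$ and $e$.

Patterns in $\mathcal L^1$ have no constraints. Their model equivalence and homomorphism equivalence coincide, which proves the claim about cores. ∎

### 4.2 The Problem Definition

Theorem 1 leaves the following problem open for $k\ge2$.

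**Frequent Core Mining (FCM) Problem:** *Given* $\mathcal D$, $t$, and $h$, *list* all frequent cores in $\mathcal L^k$ of size at most $h$.

Its output contains exactly one homomorphism equivalent representative of each frequent pattern in $\mathcal L^k$ of size at most $h$. It therefore provides every feature provided by the algorithm of [15]. The post-processing suggested in [15] does not solve FCM. It finds only the cores of the printed patterns, and its cost is measured in the size of the redundant output.

### 4.3 The Number of Frequent Cores

Let $k\ge2$. Denote by $F_n$ the number of frequent patterns in $\mathcal L^k$ of size at most $n$, and by $K_n$ the number of cores among them. We count shapes and labelings separately.

**Lemma 2.** *There are at most $2^{4kn}$ unlabeled patterns of size $n$ in $\mathcal L^k$.*

*Proof.* If $n\le k+1$, there are at most $kn$ vertex pairs and at most $3^{kn}$ patterns. Otherwise, $H\langle\mathcal C\rangle$ is a spanning subgraph of a $k$-tree. Color this $k$-tree properly with $k+1$ colors. Arrange its $(k+1)$-cliques in an ordered rooted tree: the parent of the clique created by a new vertex $v$ is an earlier clique containing the $k$ vertices to which $v$ is joined.

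These $k$ vertices are exactly the members of the parent whose color differs from that of $v$. The $k$-tree is therefore determined by the rooted tree and the colors of the new vertices, for which there are at most $4^n(k+1)^n$ choices. Each of its at most $kn$ edges is a tree edge, a constraint, or unused. Finally, $4(k+1)3^k\le16^k$ for $k\ge2$. ∎

**Lemma 3.** *For all $n\ge1$, we have $F_{n+1}\le\sigma^4\,2^{6k(n+1)}K_n^2$.*

*Proof.* A *word* is the sequence of vertex and edge labels along a path. Call it frequent if the path, without constraints, is frequent. Let $w_m$ be the number of frequent words with $m$ vertices.

The core of such a path is a frequent subpath, and the word is read along a walk in this core. A path with at most $m$ vertices has at most $m2^{m-1}\le4^{m-1}$ walks with $m$ vertices. Prefixes of frequent words are frequent. Hence

$$w_{m+1}\le\sigma^2w_m\le\sigma^2\,4^{m-1}K_m .$$

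For each unlabeled pattern of size $m+1$, fix a closed walk traversing every tree edge twice. Split it into two walks with $m$ edges each. A labeling of the pattern is determined by the two words on these walks. If the labeled pattern is frequent, so are both words, since their paths map into it. By Lemma 2, the number of frequent patterns of size exactly $m+1$ is at most

$$2^{4k(m+1)}w_{m+1}^2\le\sigma^4\,2^{4k(m+1)}16^{m-1}K_m^2\le2^{-8}\sigma^4\,2^{6k(m+1)}K_m^2 .$$

Summing over $1\le m\le n$ and adding $F_1=K_1$ proves the claim. ∎

It remains to bound the exponential factor by a power of $K_n$. A *wedge* is a labeled path $xyz$ with the constraint $xz$. The next two lemmas show that either all frequent cores have at most two vertices, or there are exponentially many of them.

**Lemma 4.** *If some core of size at least three is frequent, then some wedge is frequent.*

*Proof.* Let $P=(H,\mathcal C)$ be such a core. Suppose that $H$ contains a path $xyz$ with $(\ell(x),\ell(xy))\ne(\ell(z),\ell(yz))$. Every homomorphism from $H$ into a graph separates $x$ and $z$, so the wedge on this path is frequent.

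Otherwise, all edges of $H$ have the same label, and the vertex labels are constant on each side of its bipartition. If every constraint joined the two sides, $P$ would retract onto a single edge. So some constraint joins the ends of a path $x_0\cdots x_{2j}$ in $H$.

Every match $\varphi$ of $P$ has $\varphi(x_0)\ne\varphi(x_{2j})$, and hence $\varphi(x_{2i})\ne\varphi(x_{2i+2})$ for some $i$. The labels of the wedge on $x_{2i}x_{2i+1}x_{2i+2}$ do not depend on $i$. This one wedge therefore matches every graph matched by $P$. ∎

**Lemma 5.** *If some wedge is frequent, then $K_n\ge2^{k(n-8)/4}$ for all $n\ge2k+3$.*

*Proof.* Let $xyz$ be a frequent wedge and put $m=\lfloor(n-1)/2\rfloor\ge k+1$. Take a path $v_0\cdots v_{2m}$. Map $v_0$ to $x$, the vertices of odd index to $y$, and all other vertices to $z$. Give each vertex and edge the label of its image.

Add the constraint $v_0v_{2m}$ and an arbitrary subset of the non-edges

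$$v_{2i}v_{2j+1}\qquad(0\le i\le k-2,\;\;0\le j\le m-1).$$

There are at least $(k-1)(m-2)$ such optional constraints. Each resulting pattern maps to the wedge and is therefore frequent. Deleting the $k-1$ vertices $v_0,v_2,\dots,v_{2k-4}$ removes all constraints and leaves a forest. Hence the pattern lies in $\mathcal L^k$.

Consider a homomorphism between two of these patterns, possibly the same one. It preserves the parity of distances along the path. The only adjacent pair at even distance is $\{v_0,v_{2m}\}$, so this pair is mapped onto itself. A walk with $2m$ edges between $v_0$ and $v_{2m}$ must be the path itself. The homomorphism is thus the identity or the reflection.

It follows that all these patterns are cores and that each isomorphism class contains at most two of them. Consequently,

$$\log_2K_n\ge(k-1)(m-2)-1\ge(k-1)(m-3)\ge k(n-8)/4 .\qquad∎$$

**Proposition 2.** *If $k\ge2$ and some wedge is frequent, then $n=O(\log(K_n+1))$ and $F_{n+1}=O(\sigma^4K_n^{26})$ for all $n\ge1$. The implied constants depend only on $k$.*

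*Proof.* Lemma 5 gives $2^{kn}=O(K_n^4)$ for $n\ge2k+3$. The same holds for smaller $n$ because $K_n\ge1$. This proves the first bound, and substitution into Lemma 3 proves the second. ∎

The cores in Lemma 5 can all be model equivalent, for instance when $x$, $y$, and $z$ have different labels. This is why the argument does not extend to the setting of Theorem 1.

### 4.4 The Mining Algorithm

We first list frequent patterns without regard to equivalence. One procedure handles both $\mathcal L^k$ and the patterns generated in [15].

**Refinement Operators.** In both cases, a step from the empty pattern $\bot$ creates a single vertex. For $\mathcal L^k$, a further *step* adds a leaf or a constraint, provided that the tree-width remains at most $k$.

A *step* of the operator in [15] chooses $\min\{|P|,k\}$ pairwise adjacent vertices of $P$. It joins a new vertex to one of them by a tree edge and to the others by constraints. Let $\mathcal R^k\subseteq\mathcal L^k_{\max}$ be the set of nonempty patterns reachable from $\bot$ by these steps. Since a step cannot increase the frequency, the algorithm of [15] prints exactly the frequent patterns in $\mathcal R^k$ of size at most $h$.

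Let $\mathcal X$ be $\mathcal L^k$ or $\mathcal R^k$, with its own kind of step. If a step leads from $P\in\mathcal X\cup\{\bot\}$ to $Q$, we call $P$ a *predecessor* of $Q$ and $Q$ a *successor* of $P$.

**Lemma 6.** *Every $P\in\mathcal X$ has a predecessor. All its predecessors and successors can be computed in polynomial time.*

*Proof.* There are polynomially many candidate steps from $P$, and tree-width can be tested by [2]. In $\mathcal L^k$, the predecessors arise by deleting a constraint, a leaf incident to no constraint, or the only vertex. One of these deletions is always possible.

In $\mathcal R^k$, a predecessor exists by definition. Every pattern with at most $k+1$ vertices, all pairwise adjacent, belongs to $\mathcal R^k$. Thus for $|P|\le k+1$ the predecessors arise by deleting any leaf, or the only vertex.

Let $|P|\ge k+2$. Call $v$ *removable* if it is a leaf of the tree and is adjacent to exactly $k$ vertices. The last vertex added in any construction of $P$ is removable. Conversely, the vertices adjacent to a removable $v$ form a clique, because $v$ lies in a $(k+1)$-clique. It remains to show that $P-v\in\mathcal R^k$, which we do by induction on $|P|$.

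If $|P|=k+2$, the vertices of $P-v$ are pairwise adjacent, and we are done. Otherwise, let $u$ be the last vertex in some construction of $P$, and assume $u\ne v$. In the $k$-tree underlying $P-u$, the vertex $v$ has degree at least $k$. Hence $u$ and $v$ are not adjacent, and $v$ is removable in $P-u$. By induction, $P-u-v\in\mathcal R^k$. Adding $u$ back is a step and yields $P-v$. ∎

The *parent* of a pattern is its predecessor with the smallest code, where $\bot$ has the empty code. Given a size bound, the *children* of $P$ are its frequent successors within that bound whose parent is isomorphic to $P$, with one copy kept for each code. They can be computed in polynomial time by Proposition 1 and Lemma 6.

**Algorithm 1** Listing Frequent Cores

```
input:  graph database D, integers t, h > 0; constant k ≥ 2
output: all frequent cores in L^k of size at most h

Search(P, d):
 1: if d is odd then report P
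 2: for all children Q of P do Search(Q, d+1)
 3: if d is even and d > 0 then report P

Main:
 1: print all frequent patterns of size at most min{h, 2}
 2: if no wedge is frequent then stop
 3: for n = 3, ..., h do
 4:     run Search(⊥, 0) on L^k with size bound n, and
        print each reported pattern that is a core of size n
```

**Theorem 2.** *For every fixed $k\ge1$ and $\mathcal X\in\{\mathcal R^k,\mathcal L^k\}$, Search$(\bot,0)$ with size bound $h$ reports each frequent pattern in $\mathcal X$ of size at most $h$ exactly once, with polynomial delay and in polynomial space.*

*Proof.* The parent of a frequent pattern is frequent or $\bot$. It has a smaller total number of vertices and constraints, and it depends only on the isomorphism class. The required patterns therefore form a tree rooted at $\bot$, which Search traverses. Its depth is at most $(k+1)h$, and one list of children is stored per level. This proves correctness and the space bound.

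Consider the events of entering and leaving a node. Apart from termination, an event produces no report only if it enters a node of even depth or leaves a node of odd depth. In either case, the next event enters a node of odd depth or leaves one of even depth. Thus one of any two consecutive events reports a pattern or ends the search.

At most one list of children is computed between consecutive events, and the pattern size changes by at most one. This proves the delay bound. ∎

Combining this procedure with the counting bound gives the main result.

**Theorem 3.** *For every fixed $k\ge2$, Algorithm 1 solves the FCM problem in incremental polynomial time and polynomial space. More precisely, at any moment at which $N$ cores have been printed, the elapsed time is at most $(N+1)^{27}\,\mathrm{poly}(\|I\|)$, and the space used is polynomial in $\|I\|+\min\{h,\log(N+2)\}$.*

*Proof.* Patterns of size at most two are cores. Lines 1 and 2 of Main test $O(\sigma^5)$ patterns of constant size. If the algorithm stops in line 2, its output is complete by Lemma 4. Otherwise, by Theorem 2, round $n$ prints each frequent core of size $n$ exactly once.

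Consider any moment in round $n+1$. A wedge is frequent, and all frequent cores of size at most $n$ have been printed, so $N\ge K_n$. Each round up to and including this one reports at most $F_{n+1}$ patterns. By Theorem 2 and Proposition 1, these rounds take total time $F_{n+1}\,\mathrm{poly}(\|I\|+n)$ and space $\mathrm{poly}(\|I\|+n)$.

Proposition 2 gives $F_{n+1}=O(\sigma^4N^{26})$ and $n=O(\log(N+1))$. Every fixed polynomial in $n$ is therefore $O(N+1)$. Together with $n<h$, this proves both bounds. ∎

## 5 Maximally Constrained Patterns

The *FMCTM problem* of [15] asks for all frequent patterns in $\mathcal L^k_{\max}$ of size at most $h$. This is more than listing those in $\mathcal R^k$.

For example, take the path $v_1\cdots v_5$ with the constraints $v_1v_3$, $v_3v_5$, and $v_1v_5$. This is a $2$-tree, obtained by attaching $v_2$ and $v_4$ to the triangle $v_1v_3v_5$. Each leaf of the path is adjacent to three vertices, so neither can have been added last. The pattern thus lies in $\mathcal L^2_{\max}\setminus\mathcal R^2$. Accordingly, [15, Theorem 2] should be read as a statement about $\mathcal R^k$. The full problem behaves as follows.

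**Theorem 4.** *Let $N$ be the number of patterns in the output of the FMCTM problem.*

1. *For $k=1$, the problem can be solved with polynomial delay and in polynomial space.*
2. *For $k=2$, it can be solved in incremental polynomial time, with total time $(N+1)^2\,\mathrm{poly}(\|I\|+h)$.*
3. *For $k=2$ and an unbounded number of edge labels, SETH excludes total time $(N+1)^{2-\varepsilon}\,\mathrm{poly}(\|I\|+h)$ for every $\varepsilon>0$. In particular, it excludes polynomial delay.*
4. *For fixed $k\ge3$, the problem cannot be solved in output polynomial time unless P = NP, even with $k+1$ vertex labels and two edge labels.*

Part 1 follows from Theorem 2, since $\mathcal L^1_{\max}=\mathcal L^1$. We prove the other parts in turn.

### 5.1 Tree-Width Two: The Algorithm

Take disjoint patterns $P_1,P_2\in\mathcal L^2_{\max}$, adjacent vertices $u,w_1$ of $P_1$, and adjacent vertices $v,w_2$ of $P_2$, with $\ell(w_1)=\ell(w_2)$. *Gluing* identifies $w_1$ and $w_2$ to a vertex $w$ and adds the constraint $uv$. The result lies in $\mathcal L^2_{\max}$, because its graph can be built from the triangle $uvw$ by growing $P_1$ on $uw$ and $P_2$ on $vw$.

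**Lemma 7.** *Every $P=(H,\mathcal C)\in\mathcal L^2_{\max}$ of size $n\ge3$ arises by gluing two smaller patterns of $\mathcal L^2_{\max}$.*

*Proof.* The $2$-tree has $n-2$ triangles and $2n-3$ edges, of which $n-2$ are constraints. By induction on its construction, the incidence graph of its triangles and edges is a tree. The triangles and the constraints therefore induce a forest, which has fewer than $2(n-2)$ incidences. Hence some constraint $uv$ lies in only one triangle $uvw$.

Start the construction from this triangle. No further vertex is attached to $uv$, so every later vertex belongs to the part grown on $uw$ or to the part grown on $vw$. Each part is an edge or a $2$-tree. Once the constraint $uv$ is removed, the parts are connected only through $w$. Thus $H$ induces a tree on each of them. ∎

*Proof of Theorem 4(2).* Print the frequent patterns of size at most $\min\{h,2\}$ and put them in a list. Process the list in order, gluing its $i$-th member to each of its first $i$ members in all possible ways. Print and append each result that is frequent, has size at most $h$, and has a new code.

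Both parts of a frequent pattern are frequent, so Lemma 7 gives completeness by induction on the size. Keep the codes in a trie. Each pair of printed patterns is then processed once, in time polynomial in $\|I\|$ and their sizes. Both time bounds follow. ∎

### 5.2 Tree-Width Two: The Lower Bound

Conditional lower bounds on output exponents were obtained for padded satisfiability problems by Capelli and Strozecki [3]. In our reduction, a frequent maximally constrained pattern describes either at most half of the variables or a complete satisfying assignment.

*Proof of Theorem 4(3).* We may assume $\varepsilon\le1$. Let $p$ be a constant chosen below. Pad a CNF formula $\phi$ to $n=2pr$ variables with $r\ge2$, and split them into $2r$ blocks of size $p$. Create layers $X_1,\dots,X_r,Y_1,\dots,Y_r$, one per block, each with one vertex for every assignment to its block. Call these vertices *outer*.

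Let $B$ be the graph that completely joins consecutive members of the sequence

$$X_r,\dots,X_1,\{a_0\},\{b_0\},\{a_1\},\{b_1\},\{a_2\},Y_1,\dots,Y_r .$$

The vertices $a_0,a_1,a_2$ have label $a$, and all others have label $b$. The four edges of $a_0b_0a_1b_1a_2$ have label $z$. Every other edge has a *private* label, used by no other edge of $B$. For $x\in X_i$ and $y\in Y_j$, obtain $B_{xy}$ from $B$ by deleting the other vertices of $X_i$ and $Y_j$.

The database consists of the following graphs.

- **(a)** The graph $B^0$ obtained from $B$ by merging $a_0,a_1,a_2$ into $a^*$, merging $b_0,b_1$ into $b^*$, and keeping a single edge $a^*b^*$.
- **(b)** For each $(i,j)\ne(r,r)$, the disjoint union, over $x\in X_i$ and $y\in Y_j$, of $B_{xy}$ with $x$ and $y$ identified.
- **(c)** For each $(i,j)$, the disjoint union, over $x\in X_i$ and $y\in Y_j$, of $B_{xy}$ with $x$ identified with $b_1$ and $y$ identified with $b_0$.
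- **(d)** For each clause, the disjoint union, over its literals, of $B$ with the vertices falsifying the literal deleted.

The identifications in (b) and (c) create no loops or parallel edges. The database has polynomial size. Put $t=|\mathcal D|$ and $h=2r+5$.

*A satisfying assignment gives a pattern.* Let $x_i\in X_i$ and $y_i\in Y_i$ describe a satisfying assignment. Take the path $x_r\cdots x_1a_0b_0a_1b_1a_2y_1\cdots y_r$ with the constraints

$$x_1b_0,\qquad y_1b_1,\qquad x_ry_r,\qquad a_1x_i,\ a_1y_i\quad(1\le i\le r).$$

This is a $2$-tree. Start with the triangle $a_1x_ry_r$, attach $x_{i-1}$ to $a_1x_i$ for $i=r,\dots,2$, then $b_0$ to $a_1x_1$, then $a_0$ to $x_1b_0$, and proceed symmetrically on the other side. Every database graph has a summand in which the path survives, and none of the identifications merges the ends of a constraint. The pattern is therefore frequent.

*Outer vertices have forced images.* Let $P=(H,\mathcal C)\in\mathcal L^2_{\max}$ be frequent with $|P|\ge3$, and fix a match $\psi$ into $B^0$. Let $\chi$ be a homomorphism from $H$ into a summand $Q$ of a graph in (b), (c), or (d). We claim:

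> $(*)$ If $\psi(v)$ is outer, then $\psi(v)$ is present in $Q$ and $\chi(v)$ is its copy.

Choose a tree edge at $v$. Its image $g$ under $\psi$ has a private label. Let $T$ be the maximal subtree that contains the chosen edge and uses only this label. Both maps send $T$ onto $g$, so $g$ survives in $Q$. It suffices to show that they agree at one vertex of $T$.

If an end of $g$ has label $a$, the vertex labels force agreement. Otherwise, both ends of $g$ are outer. Since $\psi$ is injective on a triangle of $P$ and the edge labels of $B^0$ are distinct, $H$ has at least two edge labels. Thus some $u\in V(T)$ is incident to a tree edge with another label. As $\psi(u)$ is outer, this is the private label of an edge $g'$ at $\psi(u)$. Now $\chi(u)$ is the unique common end of $g$ and $g'$ in $Q$, which is the copy of $\psi(u)$. This proves $(*)$.

By $(*)$ and the graphs in (c), $\psi(H)$ contains at most one vertex from each layer.

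*A pattern meeting both sides gives a satisfying assignment.* Suppose that $\psi(H)$ meets an $X$-layer and a $Y$-layer. The sets $\psi^{-1}(a^*)$ and $\psi^{-1}(b^*)$ are independent in $H\langle\mathcal C\rangle$. Deleting an independent set from a $2$-tree leaves it connected, because each new vertex keeps at least one of the two vertices to which it was attached.

Take a shortest path between the two sides in $H\langle\mathcal C\rangle-\psi^{-1}(a^*)$. Let its ends be $u$ and $v$, with $\psi(u)\in X_i$ and $\psi(v)\in Y_j$. Its inner vertices lie in $\psi^{-1}(b^*)$, so there is at most one.

Suppose there is an inner vertex $w$. It has label $b$ and an incident tree edge labeled $z$. A match into the graph (c) for $(i,j)$ therefore sends $w$ to $b_0$ or $b_1$. By $(*)$, it sends $u$ to $b_1$ and $v$ to $b_0$. This is impossible, as $w$ is adjacent to both.

Hence $u$ and $v$ are adjacent. By $(*)$ and the graphs in (b), $(i,j)=(r,r)$. The connected graph $\psi(H)$ then meets every layer exactly once and so defines an assignment. By $(*)$ and the graphs in (d), this assignment satisfies $\phi$.

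*Counting.* If $\phi$ is unsatisfiable, each output of size at least three maps into one of the $2\cdot2^{pr}$ paths $b^*a^*x_1\cdots x_r$ and $b^*a^*y_1\cdots y_r$. An unlabeled tree of size $m$ has at most $(r+2)2^{m-1}$ homomorphisms into the underlying unlabeled path, and each determines the labels. By Lemma 2,

$$N\le2^{pr+9h}\,\mathrm{poly}(|\phi|)\le2^{(p+18)r}\,\mathrm{poly}(|\phi|).$$

An output with private labels from both sides exists iff $\phi$ is satisfiable. The timeout argument therefore decides satisfiability in time

$$2^{(1-\varepsilon/2)(1+18/p)n}\,\mathrm{poly}(|\phi|).$$

For sufficiently large $p$, this contradicts SETH. ∎

### 5.3 Tree-Width at Least Three

*Proof of Theorem 4(4).* Use the construction of Sect. 4.1 with $q=k-2$, so that $S$ has $k+2$ vertices. Call the vertices labeled $s_1,\dots,s_q,e$ *terminals*.

In all graphs and in all paths $W_\beta$, *mark* the edges incident to a vertex labeled $1$. "Marked" and "unmarked" are the two edge labels. Then replace the vertex labels $0$ and $1$ by a common label $b$. Lemma 1 and its proof remain valid, because the marks of $W_\beta$ determine $\beta$.

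Add one more graph $S'$. It consists of a cycle $z\,c'\,z'\,c''$ with vertex labels $b,c,b,c$, a path $s_1\cdots s_q$ with $s_q$ joined to $z$, and a leaf $e$ joined to $z$. Its only marked edge is $c''z$. Again, let $t$ be the number of graphs.

Every $W_\beta$ maps into $S'$. After $s_q$, walk along $z,c',z',c''$. For each bit, visit $z$ if the bit is $1$ and $z'$ otherwise, and return to $c''$. Finish along $z',c',z,e$.

Suppose that $\beta$ satisfies $\phi$. Add constraints to $W_\beta$ so that each of its $k-1$ terminals is adjacent to every other vertex. The resulting graph is a $(k-1)$-clique completely joined to a path, and hence a $k$-tree. All constraints join differently labeled vertices, so the pattern is frequent. It has more than $k$ vertices.

Now suppose that $\phi$ is unsatisfiable and that some output $P=(H,\mathcal C)$ has more than $k$ vertices. By Lemma 1, $H$ misses $s_1$ or $e$. A match $\psi$ into $S$ thus avoids one terminal and maps each $(k+1)$-clique of $P$ onto the remaining $k+1$ vertices of $S$.

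In particular, $H$ contains both terminals and non-terminals. Let $u$ be a non-terminal joined to a terminal by a tree edge. Then $\psi(u)$ is the vertex formerly labeled $0$. A $(k+1)$-clique containing $u$ also contains a vertex $v$ mapped to the vertex formerly labeled $1$. So $v$ has label $b$ and is incident to a marked tree edge.

In $S'$, the vertex $z$ is the only non-terminal next to a terminal. It is also the only $b$-vertex on a marked edge. Every homomorphism from $H$ to $S'$ therefore sends both $u$ and $v$ to $z$. Since they are adjacent in $P$, the pattern does not match $S'$, a contradiction.

Thus $\phi$ is unsatisfiable iff all outputs have at most $k$ vertices. In that case their number is bounded by a constant. The timeout argument completes the proof. ∎

## 6 Concluding Remarks

For every fixed $k\ge2$, frequent PIHom cores can be listed in incremental polynomial time and polynomial space, without a refinement operator on the cores themselves. A single frequent wedge yields enough cores to pay for a search through all frequent patterns. Wedges have tree-width two, and for $k=1$ the problem is indeed intractable unless P = NP.

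Our bounds are worst-case guarantees, and we have not evaluated the algorithms experimentally. The exponent of $N$ in Theorem 3 is independent of $k$, but we have not optimized it. Whether the FCM problem admits polynomial delay for $k\ge2$ remains open. All our lower bounds use labels, so they do not settle the corresponding problems for unlabeled graphs.
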